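# Lower bounds on the extra variables in polynomial box-constrained reformulations of cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Complementarity problems in a Lorentz cone can be reformulated as the box-constrained minimization of a quartic polynomial in the values of the data and five extra variables, whatever the dimension. We study how far this extends to other cones, for polynomial merit functions that do not depend on the data. We prove that every quartic reformulation with $k$ extra variables forces a symmetric linear relation between complementary vectors, with at most $5k+2$ multipliers. It follows that quartic reformulations need $\Theta(r^2)$ extra variables for the semidefinite cone of order $r$ and for the spectral norm cone of $r\times s$ matrices, $r\le s$. For the $p$-order cone in $\mathbb R^n$, with fixed rational $p>1$, $p\ne2$, the least number of extra variables in degree $d\ge4$ is $\Theta(1+n/\log d)$.

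**Keywords** Complementarity problems · Reformulations · Slack variables · Lower bounds

**Mathematical Subject Classifications** 90C33 · 90C30 · 14P10

Let $\mathcal K\subset\mathbb R^n$ be a closed convex cone with nonempty interior, and let $\mathcal K^\circ=\{w\mid w^Ty\ge0\ \forall y\in\mathcal K\}$. The complementarity problem with data $F,G:\mathbb R^n\to\mathbb R^n$ asks for an $x$ such that $(G(x),F(x))$ belongs to

$$\mathcal C(\mathcal K)=\{(y,w)\mid y\in\mathcal K,\ w\in\mathcal K^\circ,\ y^Tw=0\}.$$

For the Lorentz cone, Andreani, Friedlander, Mello and Santos [2, Theorem 2] showed that the solutions correspond to the zeros of

$$\begin{aligned}&\|\lambda w-(1-\lambda)Ay\|^2+(\tfrac12y^TAy-v_1)^2+(y_1-v_2)^2\\&\quad+(\tfrac12w^TAw-v_3)^2+(w_1-v_4)^2+(\lambda v_3)^2+((1-\lambda)v_1)^2\end{aligned}\tag{1}$$

subject to $0\le\lambda\le1$ and $v\ge0$. Here $y=G(x)$, $w=F(x)$ and $A=\operatorname{diag}(1,-1,\dots,-1)$. Neither the degree nor the number of extra variables grows with $n$. We ask whether other cones can be treated so economically.

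A *reformulation of degree $d$ with $k$ extra variables* consists of a closed, possibly unbounded box $B\subset\mathbb R^k$ and a polynomial $\Psi(y,w,v)$ of degree at most $d$ in $(y,w)$, such that $\Psi\ge0$ on $\mathbb R^{2n}\times B$ and

$$(y,w)\in\mathcal C(\mathcal K)\iff\Psi(y,w,v)=0\ \text{ for some }v\in B.$$

The degree in $v$ is unrestricted, and $\Psi$ need not be a sum of squares. We write $\kappa_d(\mathcal K)$ for the least such $k$. Both reformulations in [2] have $d=4$.

The first term of (1) rests on [2, Theorem 4]: every complementary pair satisfies $\lambda w=(1-\lambda)Ay$ for some $\lambda\in[0,1]$. For fixed $\lambda$ this is a relation of the form

$$Pw=Qy,\qquad P,Q\in\mathbb R^{n\times n},\quad\operatorname{rank}[P\ \ Q]=n,\quad PQ^T=QP^T.\tag{2}$$

The solution sets of such relations are the *Lagrangian subspaces* of $\mathbb R^{2n}$, that is, the $n$-dimensional subspaces on which $\omega((y,w),(y',w'))=y^Tw'-w^Ty'$ vanishes. We identify subspaces with their orthogonal projectors. For semialgebraic $\mathcal K$, the *number of multipliers* $\mu(\mathcal K)$ is the least dimension of a semialgebraic set of Lagrangian subspaces whose union contains $\mathcal C(\mathcal K)$.

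Our main result is that no quartic reformulation can avoid a relation of this kind:

$$\mu(\mathcal K)\le5\kappa_4(\mathcal K)+2.$$

The number $\mu(\mathcal K)$ can be bounded below by a calculation at a single complementary pair. This gives the order of $\kappa_4$ for semidefinite cones, spectral norm cones and products of Lorentz cones of dimension at least three. A separate argument treats the $p$-order cones, for rational $p>1$, in every degree $d\ge4$.

Earlier work on such reformulations gives constructions. Polyhedral cones are treated in [3]. The merit function of Chen and Tseng [7] has no extra variables, but it is not a polynomial. Squared slack variables [9,16] describe the semidefinite cone of order $r$ by quadratic equations with $r(r+1)/2$ extra variables. Our results show that this count is optimal up to a factor $10+o(1)$. Any lower bound must involve the degree, since by Motzkin's theorem [17] every semialgebraic set is the projection of an algebraic set in one more dimension.

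The lower bounds in [12,13] concern convex lifts, and the obstructions in [15] concern the stationary points of smooth parametrizations. We know of no earlier lower bound on $\kappa_d$ of the orders obtained here. The classical ideas that we use are credited where they appear.

Section 1 derives the linear relation. Section 2 counts the multipliers for specific cones. Section 3 deals with higher degrees, and Sect. 4 contains final remarks. An algebraic lemma on nonnegative quartics is proved in the Appendix.

## 1 A necessary linear relation

We use the following facts on semialgebraic sets and maps [5,10].

- Points can be selected semialgebraically from the nonempty members of a semialgebraic family.
- Images and closures do not increase dimension.
- The dimension of the domain of a map is at most that of its image plus that of its largest fiber.
- A set of dimension $j$ contains smooth semialgebraic manifolds of all dimensions up to $j$.
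- A map defined on an open set is smooth on a dense open subset.

The theorem needs only a description of the cone itself, which any reformulation provides through $h(y,v)=\Psi(y,0,v)$.

**Theorem 1** *Let $\mathcal K\subset\mathbb R^n$ be a closed convex cone with nonempty interior and let $B\subset\mathbb R^k$ be a box. Let $h(y,v)$ be a polynomial of degree at most four in $y$, nonnegative on $\mathbb R^n\times B$, such that*

$$\mathcal K=\{y\mid h(y,v)=0\text{ for some }v\in B\}.$$

*Then $\mu(\mathcal K)\le5k+2$. In particular, $\mu(\mathcal K)\le5\kappa_4(\mathcal K)+2$.*

*Proof* The cone is semialgebraic. By Moreau's decomposition, $(y,w)\mapsto y-w$ is a bijection from $\mathcal C(\mathcal K)$ onto $\mathbb R^n$. Selecting a Lagrangian subspace through each complementary pair therefore gives $\mu(\mathcal K)\le n$. So we may assume $3k\le n$.

(a) *Large zero sets.* Let $h_v=h(\cdot,v)$, let $Z_v\subset\mathcal K$ be its zero set, and put

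$$B'=\{v\in B\mid\dim Z_v\ge n-k\}.$$

The union of the sets $Z_v$ with $v\in B\setminus B'$ has dimension at most $k+(n-k-1)<n$. Since $\mathcal K$ is the closure of its interior, $\bigcup_{v\in B'}Z_v$ is dense in $\mathcal K$.

(b) *The subspaces.* For $v\in B'$, Lemma 2 in the Appendix gives a subspace $T$ of dimension $n-k$ with the following property. Each translate of $T$ is partitioned into translates $E$ of a subspace $U\subset T$ of dimension $n-3k$, and on each $E$

$$h_v=g_0+g_1^2+\dots+g_k^2,\qquad\deg g_i\le2.\tag{3}$$

The subspace $U$ may depend on the translate of $T$, and the $g_i$ may depend on $E$. We make all these choices semialgebraically. The pairs $(v,E)$ then form a set of dimension at most $k+k+2k$. For $\lambda\in\mathbb R^{k+1}$ define

$$L(v,E,\lambda)=\Big\{(y,w)\ \Big|\ y\in E,\ \ w-\sum_{i=0}^k\lambda_i\nabla g_i(y)\in U^\perp\Big\}.$$

This is a translate of $\{(u,Su+u')\mid u\in U,\ u'\in U^\perp\}$, where $S=\sum\lambda_i\nabla^2g_i$. That subspace is Lagrangian because $S$ is symmetric. Differentiating (3) along $U$ shows that, for $y\in E$ and $\tau\in\mathbb R$,

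$$(y,\tau\nabla h_v(y))\in L(v,E,\lambda)\quad\text{with}\quad\lambda=\tau\,(1,2g_1(y),\dots,2g_k(y)).\tag{4}$$

One more parameter makes the subspaces linear. Let $J(y,w)=(-w,y)$, so that $\omega(z,z')=(Jz)^Tz'$. Write $L(v,E,\lambda)=z_0+L_0$, with $L_0$ Lagrangian and $z_0\perp L_0$. Then $Jz_0\in L_0$. If $z_0=0$, we keep $L_0$. Otherwise $z_0+L_0$ is covered by the Lagrangian subspaces

$$\{z\in L_0\mid z\perp Jz_0\}+\mathbb R\,(z_0+sJz_0),\qquad s\in\mathbb R.$$

Let $\mathcal L$ be the closure of the set of all linear subspaces so obtained. It is compact and semialgebraic, and

$$\dim\mathcal L\le4k+(k+1)+1=5k+2.$$

The union $\mathcal U$ of its members is closed. By (4), it contains $(y,\tau\nabla h_v(y))$ for all $v\in B'$, $y\in\mathbb R^n$ and $\tau\in\mathbb R$.

(c) *Every complementary pair is covered.* Let $(y^*,w^*)\in\mathcal C(\mathcal K)$ and $c=y^*-w^*$. Then $y^*$ is the unique point of $\mathcal K$ nearest to $c$. By (a) there are $v_j\in B'$ and $y_j\in Z_{v_j}$ with $y_j\to y^*$. For $\tau_j>0$, let $\hat y_j$ minimize

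$$\tfrac12\|y-c\|^2+\tau_jh_{v_j}(y)$$

over $\mathbb R^n$. Comparison with $y_j$ gives

$$\|\hat y_j-c\|\le\|y_j-c\|,\qquad h_{v_j}(\hat y_j)\le\|y_j-c\|^2/(2\tau_j).$$

By compactness we can take $\tau_j$ so large that $\operatorname{dist}(\hat y_j,Z_{v_j})\le1/j$. Every accumulation point of the bounded sequence $\hat y_j$ then lies in $\mathcal K$ and is no farther from $c$ than $y^*$. Hence $\hat y_j\to y^*$. By stationarity,

$$(\hat y_j,\hat y_j-c)=(\hat y_j,-\tau_j\nabla h_{v_j}(\hat y_j))\in\mathcal U.$$

Passing to the limit, $(y^*,w^*)\in\mathcal U$. □

Taking for $h$ a sum of squared residuals, the theorem applies to every description of $\mathcal K$ by finitely many polynomial equations that are at most quadratic in $y$ and contain $k$ slack variables.

## 2 Conditions on the number of multipliers

The next lemma uses the cubic form of a Lagrangian submanifold. It is a relative of the Fubini–Pick form, whose vanishing characterizes quadrics among nondegenerate hypersurfaces [18].

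**Lemma 1** *Let $\mathcal K$ be semialgebraic, and let $z=(y,w)$ be a smooth semialgebraic map from an open subset of $\mathbb R^N$ into $\mathcal C(\mathcal K)$. At every point $\theta$ of its domain, the cubic form*

$$\sigma_\theta(u)=\omega\big(D^2z(\theta)[u,u],\,Dz(\theta)u\big)$$

*vanishes on a subspace of $\mathbb R^N$ of codimension at most $\mu(\mathcal K)$.*

*Proof* The function $\theta'\mapsto w(\theta)^Ty(\theta')$ is nonnegative and vanishes at $\theta$, so $w^TDy=0$ identically. Differentiating gives $(Dw\,u')^T(Dy\,u)=-w^TD^2y[u,u']$, which is symmetric in $u$ and $u'$. Thus

$$\omega(Dz\,u,Dz\,u')=0.\tag{5}$$

From a covering family of dimension $\mu(\mathcal K)$, select semialgebraically a subspace $L(\theta)$ containing $z(\theta)$. On a dense open set, $L$ is smooth and has locally constant rank, at most $\mu(\mathcal K)$. Its level sets there are manifolds of codimension at most $\mu(\mathcal K)$.

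Let $\theta(t)$ be a smooth curve in one of these level sets. The first two derivatives of $z(\theta(t))$ lie in one Lagrangian subspace. Hence, by (5),

$$0=\omega\big(D^2z[\theta',\theta']+Dz\,\theta'',\,Dz\,\theta'\big)=\sigma_\theta(\theta').$$

So $\sigma_\theta$ vanishes on the tangent space of the level set. The conclusion extends to every $\theta$ by continuity and compactness of the Grassmannian. □

Let $\mathcal S^r_+$ be the cone of real positive semidefinite matrices of order $r\ge2$. For $2\le r\le s$, let

$$\mathcal N^{r,s}=\{(t,X)\in\mathbb R\times\mathbb R^{r\times s}\mid t\ge\|X\|_2\}$$

be the spectral norm cone, whose dual is the nuclear norm cone. The $p$-order cone is

$$\mathcal K_p^n=\{(t,x)\in\mathbb R\times\mathbb R^{n-1}\mid t\ge\|x\|_p\}.$$

**Theorem 2**

*(a) If $\mathcal K$ is a product of $m$ Lorentz cones, each of dimension at least three, then $\mu(\mathcal K)=m$.*

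*(b) $\lfloor(r-1)^2/4\rfloor\le\mu(\mathcal S^r_+)\le\lfloor r^2/4\rfloor$.*

*(c) $\mu(\mathcal N^{r,s})\ge\lfloor(r-1)^2/4\rfloor$.*

*(d) If $p>1$ is rational, $p\ne2$ and $n\ge3$, then $\mu(\mathcal K^n_p)\ge(n-3)/2$.*

*Proof* We begin with two observations. Suppose that $\sigma(\alpha,\zeta)=\langle\alpha,q(\zeta)\rangle$, where $q$ is a homogeneous quadratic map, and that $\sigma$ vanishes on a subspace $U$. Let $U'$ be the projection of $U$ on the $\zeta$-space, and let $U_0=\{\alpha\mid(\alpha,0)\in U\}$. Adding $(\alpha,0)\in U$ to an arbitrary element of $U$ shows that $U_0\perp q(U')$. Since $\dim U=\dim U_0+\dim U'$,

$$\operatorname{codim}U\ge\operatorname{codim}U'+\dim\operatorname{span}q(U').\tag{6}$$

Second, every subspace $V\subset\mathbb R^m$ satisfies

$$\dim\operatorname{span}\{(u_1^2,\dots,u_m^2)\mid u\in V\}\ge\dim V,\tag{7}$$

because the coordinatewise squares of a basis in reduced echelon form are independent.

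(a) The upper bound is [2, Theorem 4], applied to each factor. In factor $i$ take

$$y_i=(1+\theta_i^2,\,1-\theta_i^2,\,2\theta_i,\,0,\dots,0),\qquad w_i=s_iAy_i,\qquad s_i>0.$$

At $s_i=1$, $\theta_i=0$, the cubic form in the direction $(\alpha_i,\zeta_i)_{i\le m}$ is $12\sum\alpha_i\zeta_i^2$. By (6) and (7), a subspace on which it vanishes has codimension at least $m$. Lemma 1 gives $\mu\ge m$.

(b) For a subspace $V\subset\mathbb R^r$, let $S_V$ consist of the symmetric matrices with range in $V$. The Lagrangian subspaces $S_V\times S_V^\perp$ cover the complementary pairs. They are parametrized by Grassmannians of dimension at most $\lfloor r^2/4\rfloor$, which gives the upper bound.

For the lower bound, write $r=a+b$ with $a,b\ge1$. Consider the complementary pairs

$$Y=\begin{pmatrix}M&MZ\\Z^TM&Z^TMZ\end{pmatrix},\qquad W=\begin{pmatrix}ZNZ^T&-ZN\\-NZ^T&N\end{pmatrix},\tag{8}$$

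where $M$ and $N$ are positive definite of orders $a$ and $b$, and $Z\in\mathbb R^{a\times b}$. At $(M,N,Z)=(I,I,0)$, the cubic form in the direction $(\alpha,\beta,\zeta)$ is

$$\sigma=6\big(\langle\beta,\zeta^T\zeta\rangle-\langle\alpha,\zeta\zeta^T\rangle\big).$$

Suppose it vanishes on $U$. We apply (6) with $q(\zeta)=(-\zeta\zeta^T,\zeta^T\zeta)$. Choose $\zeta\in U'$ for which $\zeta\zeta^T$ has the largest number of distinct eigenvalues. The span of $q(U')$ contains the image of the linear map

$$U'\ni\eta\mapsto\big(-\zeta\eta^T-\eta\zeta^T,\ \zeta^T\eta+\eta^T\zeta\big).$$

Let $\eta$ be in its kernel. Then $\zeta\eta^T$ is skew-symmetric, so $\zeta\zeta^T\eta\eta^T=-(\zeta\eta^T)^2$ is symmetric. Thus $\zeta\zeta^T$ and $\eta\eta^T$ commute. Moreover,

$$(\zeta+t\eta)(\zeta+t\eta)^T=\zeta\zeta^T+t^2\eta\eta^T.$$

By the choice of $\zeta$, no eigenvalue can split for small $t$. Hence $\eta\eta^T$ is a scalar on each eigenspace of $\zeta\zeta^T$.

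Fix $e\in\mathbb R^a$ with a nonzero component in each of these eigenspaces. If $\eta^Te=0$, all the scalars vanish and $\eta=0$. So $\eta\mapsto\eta^Te\in\mathbb R^b$ is injective on the kernel, which therefore has dimension at most $b$. Now (6) gives

$$\operatorname{codim}U\ge(ab-\dim U')+(\dim U'-b)=(a-1)b.$$

Take $a-1=\lfloor(r-1)/2\rfloor$ and apply Lemma 1.

(c) Near $(I,I,0)$, the matrices (8) satisfy $\|Y-I\|_2\le1$. Therefore $y=(1,[\,Y-I\ \ 0\,])$ and $w=(\operatorname{tr}W,[\,W\ \ 0\,])$ are complementary for $\mathcal N^{r,s}$. Since the first coordinate of $y$ is constant, the cubic form is the same as in (b).

(d) Let $m=n-1$ and $f(x)=\|x\|_p$ for $x>0$. The pairs $y=(f(x),x)$, $w=(1,-\nabla f(x))$ are complementary, and their cubic form is $D^3f(x)[u,u,u]$. At $x=(1,\dots,1)$, its restriction to the hyperplane $\sum u_i=0$ is a positive multiple of $(p-1)(p-2)\sum u_i^3$.

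By Lemma 1, $\sum u_i^3$ vanishes on a subspace $V$ with $\dim V\ge m-\mu-1$. By polarization, the coordinatewise squares of the elements of $V$ are orthogonal to $V$. So (7) gives $\dim V\le m/2$, and $\mu\ge m/2-1$. □

**Corollary 1** *If $\mathcal K$ is $\mathcal S^r_+$ or $\mathcal N^{r,s}$, then*

$$\frac{\lfloor(r-1)^2/4\rfloor-2}{5}\le\kappa_4(\mathcal K)\le r(r+1)+2.$$

*If $\mathcal K$ is a product of $m$ Lorentz cones, each of dimension at least three, then $(m-2)/5\le\kappa_4(\mathcal K)\le5m$.*

*Proof* The lower bounds follow from Theorems 1 and 2, and the bound $5m$ comes from (1). In the other cases the extra variables include two symmetric matrices $R,S$ of order $r$. For $\mathcal S^r_+$, use

$$\|Y-R^2\|_F^2+\|W-S^2\|_F^2+\langle Y,W\rangle^2.$$

For $\mathcal N^{r,s}$, write $y=(t,X)$ and $w=(t',W)$, add variables $v_1,v_2\ge0$, and use

$$(t-v_1)^2+\|XX^T+R^2-v_1^2I\|_F^2+(t'-\operatorname{tr}S^2-v_2)^2+\|WW^T-S^4\|_F^2+(y^Tw)^2.\qquad\square$$

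Thus for spectral norm cones the order of $\kappa_4$ does not depend on the longer side of the matrices, while it is quadratic in the shorter side.

## 3 Reformulations of higher degree

For $p$-order cones it is natural to allow a higher degree. For instance, $\mathcal K_4^n$ is defined by $t\ge0$ and one quartic inequality. Nevertheless, no fixed degree allows a sublinear number of extra variables.

**Theorem 3** *Let $p>1$ be rational, $p\ne2$, and let $n\ge3$ and $d\ge4$. Then*

$$\frac{n-1}{\log_2(2d)}-1\ \le\ \kappa_d(\mathcal K_p^n)\ \le\ C_p\Big(1+\frac n{\log d}\Big),$$

*where $C_p$ depends only on $p$.*

The lower bound compares a degree with a ramification index. Degree bounds are a standard source of lower bounds in algebraic complexity [4], and valuations play a similar role in Bröcker's bounds on the number of inequalities [6]. We use three classical facts [11,14].

(i) If elements of a valued field have values that are rationally independent modulo the value group $\Gamma$ of a subfield $\mathbb F$, then they are algebraically independent over $\mathbb F$. The field they generate over $\mathbb F$ has as value group the direct sum of $\Gamma$ and the group generated by their values.

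(ii) In a finite extension of valued fields, the index of the value groups is at most the degree.

(iii) Over an algebraically closed field, the degrees of the irreducible components of the zero set of $k+1$ polynomials of degree at most $d$ sum to at most $d^{k+1}$.

*Proof* Put $m=n-1$ and write $p=a/b$ in lowest terms.

*Lower bound.* Exchanging $y$ and $w$ replaces $p$ by its conjugate exponent. As $p\ne2$, one of the two is not an integer, so we may assume $b\ge2$. Given a reformulation of degree $d$ with $k$ extra variables, let $h(t,x,v)=\Psi((t,x),0,v)$.

(a) *An approximate boundary point.* Adjoin to $\mathbb R$ positive elements $x_1,\dots,x_m,\varepsilon,\eta$, each infinitesimal over the field generated by the preceding ones. Let $R_0\subset R_1\subset R_2$ be the real closures of $\mathbb R(x)$, $\mathbb R(x,\varepsilon)$ and $\mathbb R(x,\varepsilon,\eta)$. By Tarski's transfer principle, the defining properties of $h$ hold over these fields.

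Let $D$ be an even integer larger than the total degree of $h$. Again by transfer, the coercive function

$$t+\varepsilon\Big(t^D+\sum_{l=1}^kv_l^D\Big)+\frac{h(t,x,v)}\eta\tag{9}$$

has a minimizer $(t,v)$ over $R_2$, subject to the bounds defining $B$.

Let $\rho=\|x\|_p\in R_0$. Some feasible $v^0$ over $R_0$ satisfies $h(\rho,x,v^0)=0$, so the minimum is at most $\rho+\varepsilon c$ with $c\in R_0$. It follows that $t\le\rho+\varepsilon c$, and that $t$, $v$ and $h/\eta$ are bounded by elements of $R_1$. Let $(\bar t,\bar v)$ be the standard part of $(t,v)$ in $R_1$. Then $\bar v$ is feasible and $h(\bar t,x,\bar v)=0$, so $\bar t\ge\rho$. Consequently $t-\rho$ is infinitesimal over $R_0$. The same holds for $s-s_0$, where

$$s=t^p,\qquad s_0=\rho^p=x_1^p+\dots+x_m^p.$$

(b) *A degree bound.* Let $\xi$ consist of $t$ and those $v_l$ that are not at a bound. The remaining $v_l$ are real numbers. Stationarity of (9) gives at most $k+1$ polynomial equations

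$$E_l(x,\xi)=\varepsilon D\,\xi_l^{D-1}+(\text{terms of lower total degree in }\xi)=0.$$

They have coefficients in $\mathbb F_0=\mathbb R(\varepsilon,\eta)$ and degree at most $d$ in $x$. Their leading terms show that, for any solution $(x',\xi)$ in any extension field, $\xi$ is algebraic over $\mathbb F_0(x')$.

Let $\mathbb F=\mathbb F_0(\xi,s)$, and let $j\le k+1$ be its transcendence degree over $\mathbb F_0$. Then $\mathbb F(x)$ has transcendence degree $m$ over $\mathbb F_0$ and $m-j$ over $\mathbb F$.

Let $\mathfrak p\subset\mathbb F[X]$ be the ideal of polynomials vanishing at $x$. It is a minimal prime over the polynomials $E_l(X,\xi)$. Indeed, a smaller prime containing them would have a generic point $x'$ with $\mathbb F(x')$ of transcendence degree greater than $m$ over $\mathbb F_0$, whereas $\mathbb F(x')$ is algebraic over $\mathbb F_0(x')$.

By (iii), the variety of $\mathfrak p$ has degree at most $d^{k+1}$. Hence, whenever a subset $x_I$ of the coordinates is a transcendence basis of $\mathbb F(x)$ over $\mathbb F$,

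$$[\mathbb F(x):\mathbb F(x_I)]\le d^{k+1}.\tag{10}$$

(c) *Ramification.* Let $\operatorname{val}$ be the valuation of $R_2$ by archimedean classes. The values of $x_1,\dots,x_m,\varepsilon,\eta$ are rationally independent. The value group $\Gamma$ of $\mathbb F$ contains the last two, and by (i) its rational rank is at most $j+2$. So there is a set $I$ of $m-j$ indices whose values $\operatorname{val}(x_i)$ are rationally independent modulo $\Gamma$. By (i), $x_I$ is a transcendence basis, and $\mathbb F(x_I)$ has value group

$$\Gamma\oplus\bigoplus_{i\in I}\mathbb Z\operatorname{val}(x_i).$$

Since $a$ and $b$ are coprime, $s_0$ has $b^m$ distinct conjugates over $\mathbb R(x)$. It therefore generates $\mathbb R(x_1^{1/b},\dots,x_m^{1/b})$ over that field. Write $x_i^{1/b}=\pi_i(s_0)$, where $\pi_i$ is a polynomial with coefficients in $\mathbb R(x)$. By (a), $\pi_i(s)-\pi_i(s_0)$ is infinitesimal over $R_0$. Thus $\pi_i(s)\in\mathbb F(x)$ has value $\operatorname{val}(x_i)/b$. By (ii) and (10),

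$$2^{m-k-1}\le b^{m-j}\le d^{k+1},$$

which is the lower bound.

*Upper bound.* We use a rational univariate representation [19] on blocks of coordinates. For a block $x\in\mathbb R^\beta$ and $I\subset\{1,\dots,\beta\}$, define

$$R_I(x,\gamma,s,e)=\prod_u\Big(s-\sum_{i\in I}\gamma^iu_i-e\sum_{i\in I}u_i^{2a}\Big).$$

The product runs, with multiplicity, over the complex solutions of $u_i^{4b}=x_i^2$, $i\in I$. By symmetry, $R_I$ is a real polynomial. Its degree in $x$ is at most $a(4a)^\beta$. With real extra variables $\gamma,s,\theta,\rho$, consider at $e=0$ the equations

$$x_i=0\ \ (i\notin I),\qquad R_I=0,\qquad\theta\,\partial_sR_I=1,\qquad\rho+\theta\,\partial_eR_I=0.\tag{11}$$

If (11) holds, exactly one factor of $R_I$ vanishes. By complex conjugation its vector $u$ is real, and hence

$$\rho=\sum_{i\in I}u_i^{2a}=\sum_{i=1}^\beta|x_i|^p.$$

Conversely, let $I$ be the support of $x$. The vectors $u$ are then distinct, and so are the numbers $\sum\gamma^iu_i$ for all but finitely many $\gamma$. Any real $u$ now gives a solution of (11).

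Form the sum of the squared residuals of (11), and multiply these sums over all $I$. The result is nonnegative and has degree at most $2a(8a)^\beta$ in $x$. It vanishes for some $\gamma,s,\theta$ exactly when $\rho=\sum|x_i|^p$.

Split the $m$ coordinates into $\lceil m/\beta\rceil$ blocks of size at most $\beta$. Add the polynomials of the blocks and the terms

$$(t-\tau^b)^2+\Big(\tau^a-\rho_0-\sum_{l\ge1}\rho_l\Big)^2,\qquad\tau,\rho_0\ge0,$$

where $\rho_l$ belongs to block $l$. This describes $\mathcal K_p^n$. Treat the dual cone, whose exponent is $a/(a-b)$, in the same way, and add $(y^Tw)^2$. We obtain a reformulation of degree $2a(8a)^\beta$ with $8\lceil m/\beta\rceil+4$ extra variables.

If $d\ge16a^2$, take $\beta=\lfloor\log_{8a}(d/2a)\rfloor$. For smaller $d$, take $\beta=1$, replace $(y,w)$ by $2n$ further extra variables $(y',w')$, and add $\|y-y'\|^2+\|w-w'\|^2$. Both cases give the stated bound. □

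## 4 Conclusions

A linear relation between complementary vectors, which is a tool of the construction in [2], is necessary for every quartic reformulation with few extra variables. The order of the number of extra variables is now determined for quartic reformulations over semidefinite cones, spectral norm cones and products of Lorentz cones of dimension at least three. Among the $p$-order cones with rational $p>1$, only the Lorentz cone admits reformulations whose degree and number of extra variables are both independent of the dimension.

The bounds concern polynomials $\Psi$ that serve for all data $F$ and $G$. We do not claim that the constants are sharp, nor that Theorem 1 has a converse. The semidefinite and spectral norm bounds are proved only for degree at most four. Whether order $r^2$ remains necessary in every fixed degree is left open.

## Appendix

Forms with a large singular locus have short decompositions into products [20], and tangent spaces were used to prove results of this type for trilinear forms in [1,8]. For a quartic, such a decomposition may contain arbitrary cubic factors. The lemma below uses nonnegativity to remove them.

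**Lemma 2** *Let $3k\le n$, and let $h$ be a nonnegative polynomial of degree at most four on $\mathbb R^n$ whose zero set has dimension at least $n-k$. There is a subspace $T$ of dimension $n-k$ with the following property. For each translate $\nu+T$ there are a subspace $U\subset T$ of dimension $n-3k$ and polynomials $g_1,\dots,g_k$ of degree at most two, such that $h-\sum g_i^2$ has degree at most two on every translate of $U$ contained in $\nu+T$.*

*Proof* Let $Z$ be a smooth semialgebraic manifold of zeros, of dimension $n-k$. At each $z\in Z$ we have $\nabla h(z)=0$, and $H_z=\nabla^2h(z)$ is positive semidefinite. Differentiating along $Z$ shows that $H_z$ annihilates the tangent space, so $\operatorname{rank}H_z\le k$.

After a translation, assume $0\in Z$. Write $h=h_2+h_3+h_4$ in homogeneous parts, and let $T$ be the tangent space of $Z$ at $0$.

(a) *The restriction to $T$.* Near $0$, parametrize $Z$ by

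$$z(u)=u+b(u)+O(\|u\|^3),\qquad u\in T,$$

with $b$ homogeneous quadratic. The terms of order two in $\nabla h(z(u))=0$ give

$$H_0b(u)+\nabla h_3(u)=0.\tag{12}$$

Multiplying by $u^T$ and using $H_0u=0$, we get $h_3(u)=0$. The terms of order three, multiplied by $u^T$, give $2\nabla h_3(u)^Tb(u)+4h_4(u)=0$. Together with (12), this yields

$$h_3(u)=0,\qquad h_4(u)=\tfrac12b(u)^TH_0b(u)=\sum_{i=1}^kq_i(u)^2\qquad(u\in T)\tag{13}$$

for some quadratic forms $q_i$ on $T$. Extend them to $\mathbb R^n$ in any way.

(b) *The cubic terms.* Fix $\nu$. For $z\in Z$, the function $e\mapsto\|H_z^{1/2}(\nu-e)\|^2$ attains its minimum on $T$. A minimizer satisfies

$$H_z(\nu-e)\in T^\perp.\tag{14}$$

Only $H_ze$ matters in (14), and $\dim H_zT\le k$. So $e$ can be taken in the span of $k$ vectors from a fixed basis of $T$. Select such a vector $e(z)$ semialgebraically. It ranges over a finite union of $k$-dimensional subspaces.

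The map $z\mapsto(z+T,e(z))$ therefore has an image of dimension at most $2k$. One of its fibers contains a smooth manifold $Y$ of dimension $n-3k$. Let $e$ be the constant value of $e(z)$ on $Y$. Fix $y_0\in Y$, and let $U\subset T$ be the tangent space of $Y$ at $y_0$.

On $T$, consider the polynomial

$$c(x)=\nabla h(y_0+x)^T(\nu-e).$$

It has degree at most three, with cubic part $c_3(x)=\nabla h_4(x)^T(\nu-e)$. By (14), its gradient on $T$ vanishes along $Y-y_0$. Hence its Hessian $C$ at $0$ annihilates $U$.

Parametrize $Y-y_0$ by $u+\tilde b(u)+O(\|u\|^3)$, $u\in U$. As in (12), we get $C\tilde b(u)+\nabla c_3(u)=0$, with the gradient taken in $T$. Multiplying by $u^T$ gives $c_3(u)=0$, that is,

$$\nabla h_4(u)^T\nu=\nabla h_4(u)^Te\qquad(u\in U).\tag{15}$$

(c) *The decomposition.* Fix $t\in T$. As a polynomial in $u\in U$, $h(\nu+t+u)$ has quartic part $h_4(u)$. By (13) and (15), its cubic part is

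$$h_3(u)+\nabla h_4(u)^T(\nu+t)=\nabla h_4(u)^T(e+t).$$

These are also the quartic and cubic parts of

$$h_4(e+t+u)=\sum_{i=1}^kq_i(e+t+u)^2,$$

where the equality holds because $e+t+u\in T$. The polynomials $g_i(x)=q_i(x-\nu+e)$ therefore have the required property. □
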